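\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Test}{Test}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Choosing $K$ Vertices Without Robustness:\\ The Approximation Ratio for Convex Hulls in General Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small perturbation of $n$ points in $\mathbb{R}^m$ whose convex hull has $K$ vertices can turn every point into a vertex. Vertex enumeration then becomes the problem of choosing $K$ input points whose convex hull is closest to the whole hull in Hausdorff distance. Let $\Delta_K$ be the least possible distance. Earlier guarantees in high dimensions either assume that the vertices are robustly separated or allow many more than $K$ points. We present the {\it Capture and Sample Algorithm} (CASA), which needs neither concession. For every input and every norm, it finds in randomized polynomial time at most $K$ input points with error $O(\sqrt{K\log 2K})\,\Delta_K$. In every fixed dimension the error is $O(\log^* K)\,\Delta_K$. More generally, with $r=\min\{K,m+1\}$ and $\tau=O(\log 2r+\log^*K)$, it finds at most $bK$ points with error $O(\tau+\sqrt{r\tau/b})\,\Delta_K$.

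Next we show that the square root is necessary. An algorithm that returns $bK$ points and evaluates the norm polynomially many times has ratio $\Omega(\sqrt{K/(b\log K)})$, even when $m\le K$. This bound is unconditional, and it determines the trade-off between size and error for general norms up to a logarithmic factor. For the Euclidean norm, and for each $\ell_p$ norm, every constant ratio is NP-hard.

Finally, we apply CASA to vertex enumeration under perturbation, to separable non-negative matrix factorization, where the resulting error bound contains no condition number, and to kernels of prescribed size.
\end{abstract}

\section{Introduction}

This article presents the {\it Capture and Sample Algorithm} (CASA). Its input is a set $S$ of $n$ points in $\mathbb{R}^m$, a norm, and an integer $K$. Its task is to choose $K$ points of $S$ whose convex hull approximates $\conv(S)$. Writing $d$ for distance in the given norm, put
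\[
\err(T)=\max_{p\in S}d(p,\conv(T)),\qquad \Delta_K=\min\{\err(T):T\subseteq S,\ |T|\le K\}.
\]
For $T\subseteq S$, $\err(T)$ is the Hausdorff distance between $\conv(T)$ and $\conv(S)$. An algorithm has {\it ratio} $\alpha$ if its output satisfies $\err(T)\le\alpha\Delta_K$. We first explain where the problem comes from and what is known about it.

The case $\Delta_K=0$ is the {\it irredundancy problem}, which linear programming solves; see \citet{clarkson94}. \citet{akz} gave a first-order method for it, the All Vertex Triangle Algorithm (AVTA), and studied inputs in which each point has been moved by up to $\varepsilon R$, where $R$ is the diameter. Let $\Gamma_*$ be the least distance from a vertex to the hull of the other vertices, and $\Sigma_*$ the least distance from a vertex to the hull of all other points. AVTA recovers the $K$ perturbed vertices when $\Sigma_*\ge4\varepsilon R$. A single data point close to a vertex violates this hypothesis. AVTA then still approximates the hull, but its authors point out that they have no nontrivial bound on the number of points it selects. We ask what error is attainable when that number must be $K$ and nothing is assumed about the input.

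In the plane the optimum can be computed exactly \citep{kr,hr}. In higher dimensions the known algorithms exceed the budget. The hitting set method of \citet{clarkson93} attains error $\Delta_K$ with $O(mK\log K)$ points. For points in the Euclidean unit ball and $\Delta_K\le\varepsilon$, \citet{bhr} obtain error $O(\varepsilon)$ with $O(K\varepsilon^{-2}\log n)$ points, and error $O(\varepsilon^{1/3})$ with $O(K\varepsilon^{-2/3})$ points. The last guarantee even holds in comparison with $K$ arbitrary points of $\conv(S)$. It does not bound the ratio, however, and its size bound grows as the noise decreases.

The same problem underlies separable non-negative matrix factorization (NMF), where $K$ is the prescribed rank and the norm is $\ell_1$. \citet{agkm} return exactly $K$ columns with residual $O(\varepsilon/\Gamma_*)$, provided the noise $\varepsilon$ is at most a constant times $\Gamma_*^2$. The guarantees for the linear program of \citet{brrt}, refined by \citet{gillis} and \citet{mizutani}, likewise depend on a condition number. We are not aware of an earlier polynomial-time algorithm for $m\ge3$ that keeps the budget $K$ and has a proven ratio depending only on $K$ and $m$.

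To state the results, let $r=\min\{K,m+1\}$. We take the iterated logarithm $\log^*$ to be at least $1$.

\medskip
(1) In every norm and for every integer $b\ge1$, CASA returns at most $bK$ points with ratio
\[
O\big(\tau+\sqrt{r\tau/b}\big),\qquad \tau=O(\log 2r+\log^*K)
\]
(Theorem \ref{thm:main}). For $b=1$ this is $O(\sqrt{K\log 2K})$, and it is $O(\log^*K)$ in fixed dimension.

(2) An algorithm that returns $bK$ points and accesses the norm through polynomially many evaluations, as CASA does, has ratio $\Omega(\sqrt{K/(b\log K)})$ on instances with $m\le K$ (Theorem \ref{thm:oracle}).

(3) In each $\ell_p$ norm, no constant ratio is attainable with $O(K)$ points unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:np}).

\medskip
Table \ref{tab} compares these bounds with earlier ones. Statements (1) and (2) settle the exponent of $K$ for general norms. They do not settle it for the Euclidean norm alone. Also, CASA solves convex programs with $O(n^2)$ variables, so it is not intended to compete with AVTA in speed.

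\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Method & Conditions & Points & Error\\ \hline
AVTA & $\ell_2$, noise $\varepsilon\le\Sigma_*/4$ & $K$ & $O(\varepsilon)$\\
Arora et al. & $\ell_1$, noise $\varepsilon=O(\Gamma_*^2)$ & $K$ & $O(\varepsilon/\Gamma_*)$\\
Hitting set & none & $O(mK\log K)$ & $\Delta_K$\\
Blum et al. & $\ell_2$ & $O(K\Delta_K^{-2/3})$ & $O(\Delta_K^{1/3})$\\ \hline
CASA & none & $K$ & $O(\sqrt{K\log 2K})\,\Delta_K$\\
CASA & fixed $m$ & $K$ & $O(\log^*K)\,\Delta_K$\\
Lower bound & norm given by an oracle & $K$ & $\Omega(\sqrt{K/\log K})\,\Delta_K$\\ \hline
\end{tabular}
\caption{Guarantees for inputs scaled to diameter about $1$.}\label{tab}
\end{table}

Several ingredients have predecessors. The capture step adapts the robust loners of \citet{agkm}, with balls replaced by neighborhoods that follow the shape of $\conv(S)$. Capturing optimal centers and then covering recursively is the plan used for asymmetric $k$-center by \citet{pv} and \citet{archer}. Our first convex program is essentially that of \citet{brrt}. The oracle bound uses a hidden random set, as in \citet{sf}, and the reduction from Label Cover to sparse solutions follows the pattern of \citet{abss}. The two main new tools are a random walk that spreads each point over the uncaptured optimal points (Lemma \ref{lem:walk}), and a Carath\'eodory-type bound for samples much smaller than the dimension (Lemma \ref{lem:sample}(ii)).

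Section \ref{sec:dual} sets up the duality used throughout. Sections \ref{sec:capture} and \ref{sec:sample} treat capturing and sampling, and Section \ref{sec:casa} combines them into CASA. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:app} gives applications.

\section{Distance Duality and Partial Covers}\label{sec:dual}

Let $G$ be the convex set of affine functions on $\mathbb{R}^m$ that are $1$-Lipschitz and non-negative on $S$. Let $G_0$ consist of those that vanish at some point of $S$. For $T\subseteq S$ write $g(T)=\min_{q\in T}g(q)$, with $g(\emptyset)=\err(\emptyset)=\infty$. The mean of a distribution $\mu$ on $S$ is $\overline\mu$, and $|x|$ is the sum of the entries of a non-negative vector $x$.

\begin{definition}
Let $0<\theta\le1$ and $s\ge0$. A nonempty set $T\subseteq S$ {\it $(\theta,s)$-covers} $p\in S$ if
\[
d\big(p,\ \theta\conv(T)+(1-\theta)\conv(S)\big)\le s.
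\]
\end{definition}

In words, $p$ is close to a convex combination of $S$ that puts weight at least $\theta$ on $T$.

\begin{prop}\label{prop:dual}
For nonempty $T\subseteq S$,
\begin{equation}\label{eq:dual}
d\big(p,\theta\conv(T)+(1-\theta)\conv(S)\big)=\max_{g\in G_0}\big(\theta g(T)-g(p)\big)=\max_{g\in G}\big(\theta g(T)-g(p)\big).
\end{equation}
In particular, $\err(T)=\max_{g\in G_0}g(T)$.
\end{prop}

\begin{proof}
The distance from $p$ to a compact convex set $P$ is the maximum of $\min_Pf-f(p)$ over linear $f$ of dual norm at most $1$. Substituting $g=f-\min_Sf$ gives the first equality. Each member of $G$ is a member of $G_0$ plus a non-negative constant, and adding such a constant does not increase $\theta g(T)-g(p)$. For the last claim take $\theta=1$ and maximize over $p$.
\end{proof}

The input points are rational, and the norm is given by an oracle that evaluates it to any requested precision. The input includes, in unary, an integer $\kappa$ such that the norm is within a factor $2^\kappa$ of the Euclidean norm. The ellipsoid method then minimizes a maximum of norms of affine maps over a rational polytope, to any additive error, in polynomial time \citep{gls}.

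Until Theorem \ref{thm:main} we fix $\Delta>0$ and a set $S_*\subseteq S$ with
\[
|S_*|\le K,\qquad \err(S_*)\le\Delta.
\]
The algorithm knows $\Delta$ but not $S_*$. For each $q\in S$ fix a distribution $\lambda_q$ on $S_*$ with $\|q-\overline\lambda_q\|\le\Delta$.

Approximating the distance in (\ref{eq:dual}) gives a procedure $\Test(p,T,\theta,s)$ with two properties. It accepts whenever $T$ $(\theta,s)$-covers $p$. Whenever it accepts,
\begin{equation}\label{eq:accept}
\theta g(T)\le g(p)+s+\Delta\qquad\text{for all }g\in G.
\end{equation}
It rejects the empty set.

\section{Capturing Optimal Points}\label{sec:capture}

The first stage selects only points that can be charged to distinct members of $S_*$. Its parameter $\tau$ is a positive integer.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Capture $(S,\Delta,\tau)$}
\begin{itemize}
\item {\bf Step 0.} Set $s=3\tau\Delta$ and $F=A=\emptyset$. For each $q\in S$ compute
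\[N(q)=\{p\in S:\Test(p,\{q\},1/2,s)\text{ accepts}\}.\]
\item {\bf Step 1.} Consider each $q\in S$ once. If $\Test(q,A\cup(S\setminus N(q)),1,\Delta)$ rejects, set $F\leftarrow F\cup\{q\}$ and $A\leftarrow A\cup N(q)$.
\item {\bf Step 2.} Output $F$ and $A$.
\end{itemize}
\end{minipage}}
\end{center}

The next proposition shows that, after paying for $F$, we may use all of $A$ at the cost of a constant factor in the error and an additive $O(s)$.

\begin{prop}\label{prop:capture}
We have $|F|+|S_*\setminus A|\le K$. Moreover, for every $T\subseteq S$,
\begin{equation}\label{eq:free}
\err(F\cup T)\le2\big(\err(A\cup T)+s+\Delta\big).
\end{equation}
\end{prop}

\begin{proof}
The set $S_*$ $(1,\Delta)$-covers every point. So when the test in Step 1 rejects, $S_*$ is not contained in $A\cup(S\setminus N(q))$, and a new point of $S_*$ enters $A$. This proves the first claim. Each $p\in A$ lies in $N(q)$ for some $q\in F$, so (\ref{eq:accept}) gives $g(F)\le2(g(A)+s+\Delta)$ for all $g\in G$. Now apply Proposition \ref{prop:dual}.
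\end{proof}

After Capture, every point has an approximate representation in which no uncaptured member of $S_*$ has large weight.

\begin{lemma}\label{lem:walk}
For every $p\in S$ there are a distribution $\pi_p$ on $A\cup S_*$ with $\|p-\overline\pi_p\|\le s$, and numbers $h_p(v)\in[0,1]$ for $v\in S_*\setminus A$, such that
\[
\pi_p(v)\le\frac{2h_p(v)}{\tau},\qquad h_p(v)\,g(v)\le g(p)+s\quad\text{for all }g\in G.
\]
\end{lemma}

\begin{proof}
Let $v\in S_*\setminus A$. Since $v\in N(v)$, the test for $v$ in Step 1 accepted. The set $A$ only grows, so for the final $A$ there is a distribution $\nu_v$ on $A\cup(S\setminus N(v))$ with $\|v-\overline\nu_v\|\le2\Delta$.

Define a random walk $Y_0=p,W_1,Y_1,W_2,\dots,W_\tau$. Once it enters $A$ it stays at the same point. Until then, $W_t$ is drawn from $\lambda_{Y_{t-1}}$ and $Y_t$ from $\nu_{W_t}$. Thus $W_t\in A\cup S_*$ for $t\ge1$. Put $W_0=p$. Given the history up to $W_{t-1}$, the mean of $W_t-W_{t-1}$ has norm at most $3\Delta$. Summing increments, every stopping time $\sigma\le\tau$ satisfies
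\begin{equation}\label{eq:stop}
\|\E W_\sigma-p\|\le3\tau\Delta=s.
\end{equation}

Let $h_p(v)$ be the probability that $v$ occurs among $W_1,\dots,W_\tau$. Let $\sigma$ be the first such time, or $\tau$ if there is none. Since $g\in G$ is affine and non-negative on $S$,
\[
h_p(v)g(v)\le\E g(W_\sigma)=g(\E W_\sigma)\le g(p)+s.
\]
This holds for every starting point. By Proposition \ref{prop:dual}, $h_q(v)\ge1/2$ therefore implies $q\in N(v)$. Also $h_q(v)=0$ for $q\in A$. Hence $h_q(v)<1/2$ for every $q$ in the support of $\nu_v$. It follows that whenever $W_t=v$, the conditional probability that $v$ occurs among $W_{t+1},\dots,W_\tau$ is less than $1/2$. The expected number of occurrences of $v$ is thus at most $2h_p(v)$.

Let $\pi_p$ be the average of the laws of $W_1,\dots,W_\tau$. Then $\pi_p(v)\le2h_p(v)/\tau$, and (\ref{eq:stop}) gives $\|p-\overline\pi_p\|\le s$.
\end{proof}

This already yields two deterministic guarantees.

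\begin{cor}\label{cor:det}
(i) With $\tau=4K$, Capture returns $|F|\le K$ and $\err(F)\le74K\Delta$.

(ii) Suppose each point of $S_*$ is at distance at least $100\Delta$ from the convex hull of the others. With $\tau=8$, Capture returns $|F|\le K$ and $\err(F)\le150\Delta$.
\end{cor}

\begin{proof}
If $\pi_p(A)\ge1/2$, then $g(A)\le2g(\overline\pi_p)\le2(g(p)+s)$ for all $g\in G$.

(i): For every $p$ we have $\pi_p(S_*\setminus A)\le2K/\tau=1/2$. Hence $\err(A)\le2s$, and (\ref{eq:free}) applies.

(ii): Here $s=24\Delta$. Let $v\in S_*\setminus A$. If $S_*\ne\{v\}$, (\ref{eq:dual}) provides $g\in G_0$ with $g(S_*\setminus\{v\})\ge g(v)+100\Delta$. Then $g(v)=g(S_*)\le\Delta$, so $g(\overline\pi_v)\le25\Delta$ and $\pi_v(S_*\setminus\{v\})\le1/4$. The last bound is trivial if $S_*=\{v\}$. As $\pi_v(v)\le1/4$, we get $\pi_v(A)\ge1/2$. Every member of $G_0$ is at most $\Delta$ at some point of $S_*$, so $\err(A)\le50\Delta$. Apply (\ref{eq:free}).
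\end{proof}

\section{Covering by Random Samples}\label{sec:sample}

We use the Vapnik--Chervonenkis theorem in the following form \citep{lls}. There is an absolute integer $C_0\ge1$ such that, for any distribution and any family of sets of VC-dimension at most $r$, a sample of $M\ge C_0\delta^{-2}(r+u)$ independent points estimates the probabilities of all the sets to within $\delta$, with probability at least $1-e^{-u}$. Here and below $0<\delta\le1$ and $u\ge1$.

\begin{prop}\label{prop:vc}
Let $q_1,\dots,q_M$ be independent samples from a distribution $\mu$ on $S$, where $M\ge C_0\delta^{-2}(r+u)$. With probability at least $1-e^{-u}$, for all $g\in G$ and $t\ge0$,
\[
\frac1M\,\big|\{i:g(q_i)\le t+2\Delta\}\big|\ \ge\ \mu\{g\le t\}-\delta.
\]
\end{prop}

\begin{proof}
The set $\{q\in S:g(\overline\lambda_q)\le t+\Delta\}$ contains $\{g\le t\}$ and is contained in $\{g\le t+2\Delta\}$. It is the preimage of a halfspace of the affine hull of $S_*$, whose dimension is at most $r-1$. So these sets form a family of VC-dimension at most $r$.
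\end{proof}

For a non-negative vector $x$ indexed by $S$, let $U(x)$ be the random set that contains each $q$ independently with probability $\min\{1,x_q\}$. Note that $\E|U(x)|\le|x|$.

Part (i) of the next lemma is a standard net argument; compare \citet{hlo}. Part (ii) says that a sample of size $\beta<r$ can still carry a share $\Omega(\beta/r)$ of an approximate representation of the mean.

\begin{lemma}\label{lem:sample}
Let $C=2048C_0$. Let $\mu$ be a distribution on $S$ with $\beta\mu(q)\le x_q$ for all $q\notin A$, and let $T=A\cup U(x)$. Each of the following conclusions holds, simultaneously for all $g\in G$, with probability at least $1-e^{-u}$.

(i) If $\beta\ge C\delta^{-2}(r+u)$, then $g(T)\le(1+\delta)g(\overline\mu)+2\Delta$.

(ii) If $\beta\ge Cu$, then $g(T)\le C(1+r/\beta)\big(g(\overline\mu)+\Delta\big)$.
\end{lemma}

\begin{proof}
Take an infinite independent sequence from $\mu$ and an independent Poisson variable of mean $\beta$. The initial segment of that length contains each $q$ independently with probability $1-e^{-\beta\mu(q)}$, so it can be coupled to lie in $T$. Put $\ell=\lceil\beta/2\rceil$. Except with probability $e^{-\beta/8}$, the set $T$ contains the first $\ell$ terms. It remains to study $\ell$ independent samples.

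(i): By Markov's inequality, $\mu\{g\le(1+\delta)g(\overline\mu)\}\ge\delta/2$. Apply Proposition \ref{prop:vc} with $\delta/4$ and $2u$. The total failure probability is at most $e^{-2u}+e^{-\beta/8}\le e^{-u}$.

(ii): Generate the $\ell$ samples by drawing $M=16C_0(r+\ell)$ samples $q_1,\dots,q_M$ and then choosing a uniformly random set $I$ of $\ell$ indices. We have $\mu\{g\le4g(\overline\mu)\}\ge3/4$. By Proposition \ref{prop:vc}, except with probability $e^{-\ell}$, every $g\in G$ satisfies $g(q_i)\le4g(\overline\mu)+2\Delta$ for at least $M/2$ indices.

Fix such $q_1,\dots,q_M$, and let $W$ be the set of probability vectors in $\mathbb{R}^M$ with entries at most $2/M$. For each $g\in G$, the uniform distribution on the indices just described is a vector $w\in W$ with
\begin{equation}\label{eq:minimax}
\sum_{i=1}^Mw_ig(q_i)-4g(\overline\mu)\le2\Delta.
\end{equation}
The left side is affine in each of $w$ and $g$, both $W$ and $G$ are convex, and $W$ is compact. By the minimax theorem \citep{sion}, a single $w\in W$ satisfies (\ref{eq:minimax}) for all $g\in G$.

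Entries of $w$ below $1/(2M)$ sum to at most $1/2$, so at least $M/4$ entries are at least $1/(2M)$. By the inequality of \citet{hoeffding} for sampling without replacement, $I$ contains at least $\ell/8$ of them, except with probability $e^{-\ell/32}$. Since $g\ge0$ on $S$,
\[
\frac{\ell}{16M}\min_{i\in I}g(q_i)\le4g(\overline\mu)+2\Delta.
\]
Finally, $16M/\ell\le512C_0(1+r/\beta)$, and the three failure probabilities sum to at most $3e^{-\beta/64}\le e^{-u}$.
\end{proof}

\section{Capture and Sample Algorithm (CASA)}\label{sec:casa}

Let $\phi(z)=\lceil\ln(e+z)\rceil^2$, and let $J$ be the least positive integer for which the $J$-fold iterate satisfies $\phi^J(32C_0K^2)\le64$. The function $\phi$ is nondecreasing, $\phi(z)<z$ for $z\ge64$, and $\phi(\phi(z))\le\ln z$ for large $z$. Hence $J=O(\log^*K)$. Given an integer $b\ge1$, set
\begin{equation}\label{eq:param}
D=8CJ^2r,\qquad u=\lceil\ln(8D^2)\rceil,\qquad\tau=32C(u+J),\qquad L=\Big\lceil\sqrt{r/(b\tau)}\Big\rceil.
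\end{equation}
Thus $\tau=O(\log2r+\log^*K)$. Run Capture with this $\tau$ and put $k=K-|F|$, so that $|S_*\setminus A|\le k$. If $k=0$, then $\err(A)\le\Delta$, and $\err(F)=O(\tau\Delta)$ by (\ref{eq:free}). In the next two lemmas we assume $k\ge1$.

We first reduce the number of points that have to be covered.

\begin{lemma}\label{lem:reduce}
In polynomial time we can compute a set $Z\subseteq S$ that, with probability at least $2^{-J-1}$, satisfies
\[
|Z|\le D^2k,\qquad\err(A\cup Z)\le30J\Delta.
\]
\end{lemma}

\begin{proof}
Minimize $\max_{p\in S}\|p-\overline\mu_p\|$ over distributions $\mu_p$ on $S$ and vectors $x\ge0$, subject to
\[
|x|=k,\qquad\mu_p(q)\le x_q\quad(p\in S,\ q\notin A).
\]
The choice $\mu_p=\lambda_p$, with $x\ge1$ on $S_*\setminus A$, has value at most $\Delta$. So we can find a solution of value at most $2\Delta$.

Let $Z_0$ consist of $32C_0k^2r$ independent samples from $x/k$. Suppose $g\in G_0$ vanishes at $p$. Then $g(\overline\mu_p)\le2\Delta$, so $\mu_p\{g\le4\Delta\}\ge1/2$. This level set either meets $A$ or has measure at least $1/(2k)$ under $x/k$. Proposition \ref{prop:vc} with $\delta=1/(4k)$ shows that $\err(A\cup Z_0)\le6\Delta$ with probability at least $1/2$.

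For $j=0,\dots,J-1$ put
\[
z_j=|Z_j|/k,\qquad u_j=\lceil\ln(e+z_j)\rceil,\qquad\beta_j=CJ^2(r+u_j).
\]
Draw $U_j=U(\beta_jx)$. Let $Z_{j+1}$ consist of $U_j$ and those $p\in Z_j$ for which $\Test(p,A\cup U_j,J/(J+1),4\Delta)$ rejects. By (\ref{eq:accept}) and Proposition \ref{prop:dual},
\[
\err(A\cup Z_{j+1})\le(1+1/J)\big(\err(A\cup Z_j)+5\Delta\big).
\]
So if $Z_0$ has the error stated above, then $\err(A\cup Z_J)\le e(6+5J)\Delta\le30J\Delta$.

Apply Lemma \ref{lem:sample}(i) to $\mu_p$ with $\delta=1/J$. As $g(\overline\mu_p)\le g(p)+2\Delta$, each $p\in Z_j$ is rejected with probability at most $e^{-u_j}$. Given the past, the expected size of $Z_{j+1}$ is therefore at most $(\beta_j+1)k$. With conditional probability at least $1/2$,
\[
z_{j+1}\le4\beta_j\le Du_j\le\max\{D^2,\phi(z_j)\}.
\]
If this happens in every round, induction gives $z_j\le\max\{D^2,\phi^j(z_0)\}$. Since $z_0\le32C_0K^2$, we obtain $z_J\le D^2$. Take $Z=Z_J$.
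\end{proof}

The second lemma covers $Z$ within the remaining budget. By Lemma \ref{lem:walk}, each point either has many individual optimal points that cover it with weight $1/L$, or has a representation that is thinly spread outside $A$. A second convex program decides which alternative to use.

\begin{lemma}\label{lem:round}
Suppose $Z$ satisfies the bounds of Lemma \ref{lem:reduce}. In polynomial time we can compute $T'\subseteq S$ such that $\err(A\cup T')=O(L\tau\Delta)$, and $|T'|\le bk$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
For $p\in Z$ let $H(p)=\{q\in S:\Test(p,\{q\},1/L,s)\text{ accepts}\}$. Minimize $\max_{p\in Z}\|p-\overline\rho_p\|$ over distributions $\rho_p$ on $S$ and non-negative vectors $\eta_p,x,y$, subject to
\begin{gather*}
|x|\le\frac{2k}{\tau L},\qquad|y|\le\frac{2k}{\tau},\\
\eta_p\le\rho_p,\qquad\eta_p(q)\le x_q\ \ (q\notin A),\qquad|\eta_p|+\sum_{q\in H(p)}y_q\ge1\qquad(p\in Z).
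\end{gather*}
We exhibit a solution of value at most $s$. On $S_*\setminus A$ let $x=2/(\tau L)$ and $y=2/\tau$, and let both vanish elsewhere. Take $\rho_p=\pi_p$, and obtain $\eta_p$ from $\pi_p$ by setting to zero the entries $v\in S_*\setminus A$ with $h_p(v)\ge1/L$. By Lemma \ref{lem:walk}, each such $v$ lies in $H(p)$ and has $\pi_p(v)\le y_v$, while the remaining entries outside $A$ are bounded by $x$. So the constraints hold.

Compute a solution of value at most $s+\Delta$. Put $\beta=b\tau L/32$ and draw $U=U(2\beta x+2uy)$. By (\ref{eq:param}),
\[
\beta\ge Cu,\qquad r/\beta\le32L,\qquad\E|U|\le\frac{bk}{8}+\frac{4uk}{\tau}\le\frac{bk}{4}.
\]
Let $L'=66CL$. We claim that for each $p\in Z$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:goal}
g(A\cup U)\le L'\big(g(p)+2s\big)\qquad\text{for all }g\in G.
\end{equation}

{\it Case 1: $\sum_{q\in H(p)}y_q\ge1/2$.} The set $U$ misses $H(p)$ with probability at most $e^{-u}$. If it does not, then (\ref{eq:accept}) gives $g(U)\le L(g(p)+s+\Delta)$, which implies (\ref{eq:goal}).

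{\it Case 2: $|\eta_p|\ge1/2$.} Let $\mu=\eta_p/|\eta_p|$. Then $\beta\mu\le2\beta x$ outside $A$. Also $\mu\le2\rho_p$, so $g(\overline\mu)\le2g(\overline\rho_p)\le2(g(p)+s+\Delta)$. By Lemma \ref{lem:sample}(ii), with probability at least $1-e^{-u}$,
\[
g(A\cup U)\le33CL\big(2g(p)+2s+3\Delta\big)\qquad\text{for all }g\in G,
\]
which again implies (\ref{eq:goal}).

Let $T'$ consist of $U$ and those $p\in Z$ for which $\Test(p,A\cup U,1/L',2s)$ rejects. The expected number of rejected points is at most $D^2ke^{-u}\le k/8$. Hence $\E|T'|\le3bk/8$, and Markov's inequality gives the size bound. By (\ref{eq:accept}) and Proposition \ref{prop:dual},
\[
\err(A\cup T')\le L'\big(\err(A\cup Z)+2s+\Delta\big)=O(L\tau\Delta).\qedhere
\]
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf CASA $(S,K,b,\Delta)$}
\begin{itemize}
\item {\bf Step 0.} Choose the parameters as in (\ref{eq:param}).
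\item {\bf Step 1.} Call Capture$(S,\Delta,\tau)$. If $|F|>K$, fail. If $|F|=K$, output $F$ and stop.
\item {\bf Step 2.} Compute $Z$ as in Lemma \ref{lem:reduce}.
\item {\bf Step 3.} Compute $T'$ as in Lemma \ref{lem:round}. If its program is infeasible, fail.
\item {\bf Step 4.} If $|F\cup T'|\le bK$, output $F\cup T'$. Otherwise fail.
\end{itemize}
\end{minipage}}
\end{center}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $S\subset\mathbb{R}^m$ be a finite set, let the norm be arbitrary, and let $K,b$ be positive integers. Put $r=\min\{K,m+1\}$. In polynomial time, with probability at least $3/4$, we can compute $T\subseteq S$ such that
\[
|T|\le bK,\qquad\err(T)=O\big(\tau+\sqrt{r\tau/b}\big)\,\Delta_K,\qquad\text{where }\tau=O(\log2r+\log^*K).
\]
The implied constants are absolute. In particular, with at most $K$ points the ratio is $O(\sqrt{K\log2K})$, and for fixed $m$ it is $O(\log^*K)$.
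\end{thm}

\begin{proof}
Compute the vertices of $\conv(S)$ by linear programming, and return them if there are at most $K$. Otherwise every set of $K$ points omits a vertex, so $\Sigma_*\le\Delta_K\le R$. For rational input, these quantities lie between $2^{-B}$ and $2^B$ for a known integer $B$ that is polynomial in the input size.

For every power of two $\Delta$ in this range, run CASA $2^{J+3}$ times. This takes polynomial time. Return the best output, comparing errors to within $2^{-B}$.

One of the guesses satisfies $\Delta_K\le\Delta<2\Delta_K$. For this guess, Lemmas \ref{lem:reduce} and \ref{lem:round} show that each run, with probability at least $2^{-J-2}$, outputs at most $K-k+bk\le bK$ points, whose error by (\ref{eq:free}) is $O(L\tau\Delta)$. The case $k=0$ was treated above. At least one run succeeds with probability at least $1-e^{-2}>3/4$. Finally, $L\tau\le\tau+\sqrt{r\tau/b}$.
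\end{proof}

\begin{remark}
The square root comes from balancing the two cases in Lemma \ref{lem:round}, which lose factors of order $L$ and $r/(b\tau L)$. The random walk is what allows $b=1$. It shrinks the fractional solution by a factor $\tau$, and this pays for the oversampling.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds use one construction, and the notation of this section is local to it. Let $a,b,c,s$ be positive integers, let $w=cs$, and let $\xi_1,\dots,\xi_w$ be distinct vectors in a normed space $X$. Give $X\times\mathbb{R}^c$ the $\ell_p$ sum of the norm of $X$ and the $\ell_p$ norm, for some $1\le p\le\infty$. Put
\[
S=\{(\xi_j,ae_i):j\le w,\ i\le c\}\cup\{(a\xi_j,0):j\le w\},\qquad K=2w.
\]

\begin{lemma}\label{lem:gadget}
(i) If the average of some $s$ of the vectors $\xi_j$ has norm at most $1$, then $\Delta_K\le2$.

(ii) Every $T\subseteq S$ with $|T|\le bK$ determines, independently of the norm, a set $I$ of at most $2bs$ indices with the following property. Suppose a linear function $f$ on $X$ of dual norm at most $3/a$ satisfies
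\[
f(\xi_j)\ge0\text{ for all }j,\qquad f(\xi_j)\ge1\text{ for }j\in I,\qquad\min_jf(\xi_j)\le1/2.
\]
Then $\err(T)\ge a/8$.
\end{lemma}

\begin{proof}
(i): Let $\xi$ be the average. Select all points $(a\xi_j,0)$ and, for each $i$, the $s$ points with average $(\xi,ae_i)$. These are $K$ points. The convex combination $(1-1/a)(\xi,ae_i)+(1/a)(a\xi_j,0)$ differs from $(\xi_j,ae_i)$ by $((1-1/a)\xi,-e_i)$, which has norm at most $2$.

(ii): For some $i$, the set $I=\{j:(\xi_j,ae_i)\in T\}$ has at most $bK/c=2bs$ elements. The affine function $(x,y)\mapsto f(x)+1-y_i/a$ is $(4/a)$-Lipschitz. It is at least $1$ on $T$ and at most $1/2$ at some point $(\xi_j,ae_i)$.
\end{proof}

\subsection{Norms Given by an Oracle}

\begin{thm}\label{thm:oracle}
Let $a,b,t$ be positive integers and $K=16bta^2$. There are a set $S$ of at most $K^2$ points in dimension $m\le K$ and a random norm for which $\Delta_K\le2$ always, and the following holds. Any randomized algorithm that evaluates the norm at most $Q$ times and returns $T\subseteq S$ with $|T|\le bK$ satisfies
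\[
\err(T)\ge\frac a8\ge\frac1{64}\sqrt{\frac{K}{bt}}\ \Delta_K
\]
with probability at least $1-(Q+1)e^{-t/2}$.
\end{thm}

\begin{proof}
Use the construction with $s=ta$, $c=8ba$, $p=\infty$, $X=\mathbb{R}^w$ and $\xi_j=e_j$. Let $H$ be a uniformly random set of $s$ coordinates. Define norms $\|\cdot\|_0$ and $\|\cdot\|_H$ on $X$ through their duals,
\[
\|f\|_0^*=\frac4w\sum_j|f_j|+\frac1a\max_j|f_j|,\qquad\|f\|_H^*=\max\Big\{\|f\|_0^*,\ \frac1s\Big|\sum_{j\in H}f_j\Big|\Big\}.
\]
The instance uses $\|\cdot\|_H$. The average of the vectors $e_j$, $j\in H$, has norm at most $1$, so $\Delta_K\le2$.

We claim that for every fixed $f$,
\begin{equation}\label{eq:hide}
\Pr\big(\|f\|_H^*\ne\|f\|_0^*\big)\le e^{-t/2}.
\end{equation}
We may assume $\|f\|_0^*=1$. Then $Y=\sum_{j\in H}|f_j|/a$ has terms in $[0,1]$ and mean at most $s/(4a)=t/4$, and the event in (\ref{eq:hide}) implies $Y>t$. Exponential moments for sampling without replacement are at most those for sampling with replacement \citep{hoeffding}. Hence $\Pr(Y>t)\le\exp((e-1)t/4-t)\le e^{-t/2}$.

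Fix the random choices of the algorithm and run it with $\|\cdot\|_0$. For each query $(x,y)$ choose $f_x$ with $\|f_x\|_0^*=1$ and $f_x(x)=\|x\|_0$. We always have $\|x\|_H\le\|x\|_0$, with equality if $\|f_x\|_H^*=1$. Let $T$ be the output, let $I$ be given by Lemma \ref{lem:gadget}(ii), and let $f$ be the indicator vector of $I$. Then $|I|<w$ and $\|f\|_0^*\le8bs/w+1/a=2/a$.

These at most $Q+1$ linear functions do not depend on $H$. By (\ref{eq:hide}), the two dual norms agree on all of them with probability at least $1-(Q+1)e^{-t/2}$. In that event the algorithm receives the same answers from $\|\cdot\|_H$ and returns the same $T$, and Lemma \ref{lem:gadget}(ii) applies.
\end{proof}

\begin{remark}
For $Q$ polynomial in $K$, take $t=\Theta(\log K)$ to obtain the ratio $\Omega(\sqrt{K/(b\log K)})$. For $b=1$ and fixed $0<\delta<1/2$, a ratio of $K^{1/2-\delta}$ requires $\exp(\Omega(K^{2\delta}))$ evaluations. Since $K/2\le m\le K$ in these instances, the exponent $1/2$ is also optimal in terms of $m$.
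\end{remark}

\subsection{The Euclidean Norm and Other $\ell_p$ Norms}

A Label Cover instance consists of a bipartite graph, a label set for each side, and for each edge a map from left labels to right labels. Its value is the largest fraction of edges whose maps are respected by a labeling of the vertices. For every $\ell\ge1$, a 3SAT formula of size $N$ can be turned in time $N^{O(\ell)}$ into a left-regular instance whose value is $1$ if the formula is satisfiable and $2^{-\Omega(\ell)}$ otherwise \citep{almss,raz,feige}.

\begin{thm}\label{thm:np}
Fix an $\ell_p$ norm, with $p\ge1$ rational or infinite. Suppose a deterministic polynomial-time algorithm always returns at most $\alpha K$ points of $S$ with error at most $\alpha\Delta_K$.

(i) If $\alpha$ is a constant, then $\mathrm{P}=\mathrm{NP}$.

(ii) If $\alpha=2^{(\log n)^{1-\delta}}$ for a fixed $0<\delta<1$, then NP has quasi-polynomial-time algorithms.
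\end{thm}

\begin{proof}
Put $b=\lceil\alpha\rceil$ and $a=32b$. We use the algorithm to distinguish Label Cover instances of value $1$ from those of value below $1/(2ba^2)$.

Let there be $s$ left vertices and $c$ left labels, and index the $w=cs$ pairs of a left vertex and a label by $j$. For a distribution $\mu$ on these pairs, consider two conditions. First, all left vertices have equal mass. Second, at each right vertex, the images of $\mu(v,\cdot)$ under the edge maps agree for all its left neighbors $v$. These conditions form a system $B\mu=0$ with entries in $\{0,\pm1\}$. If no distribution satisfies it, the value is not $1$ and we are done. Otherwise use the construction with
\[
\xi_j=\big(\tfrac12,\ \Lambda Be_j,\ \tfrac12e_j\big),
\]
where $\Lambda$ is chosen below. A perfect labeling gives $s$ vectors whose average has middle block zero, and hence norm at most $1$. In that case $\Delta_K\le2$, and the algorithm achieves error at most $a/16$.

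Now suppose the value is below $1/(2ba^2)$, and let $\mu$ be any distribution with $B\mu=0$. Independently label each left vertex $v$ according to $s\mu(v,\cdot)$, and each right vertex according to the common image of these distributions. An edge at $v$ is respected with probability at least $\|s\mu(v,\cdot)\|_2^2$. By left-regularity and Cauchy--Schwarz, for any set $I$ of at most $2bs$ indices, the value is at least
\[
s\|\mu\|_2^2\ge\mu(I)^2/(2b).
\]
Hence $\mu(I)\le1/a$ for all such $\mu$. By linear programming duality there is a vector $z$ such that $1/a+(B^Tz)_j$ is non-negative for all $j$ and at least $1$ for $j\in I$. By Cramer's rule we may take $\|z\|_1\le\Lambda/a$, for an integer $\Lambda$ of polynomial bit length that depends only on $a$ and the size of $B$.

Define $f(x_0,x',x'')=2x_0/a+z^Tx'/\Lambda$. Its dual norm is at most $3/a$, and $f(\xi_j)=1/a+(B^Tz)_j$. The average of these values under $\mu$ is $1/a\le1/2$. By Lemma \ref{lem:gadget}(ii), every set of $bK$ points has error at least $a/8$. So the two cases are distinguished.

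Note that $n\le w(c+1)=N^{O(\ell)}$ regardless of $a$ and $b$. Thus a constant $\ell$ suffices for (i), and $\ell=(\log N)^{O(1/\delta)}$ suffices for (ii).
\end{proof}

\section{Applications}\label{sec:app}

Let $\alpha$ denote the ratio in Theorem \ref{thm:main} for $b=1$.

\medskip\noindent{\bf Vertex enumeration under input perturbation:}
Suppose $\conv(S)$ has $K$ vertices and we observe $S_\varepsilon$, in which each point has moved by at most $\varepsilon R$. The perturbed vertices approximate $\conv(S_\varepsilon)$ to within $2\varepsilon R$, and the two hulls are within Hausdorff distance $\varepsilon R$. So, knowing only $K$, we find at most $K$ points of $S_\varepsilon$ whose hull is within $(2\alpha+1)\varepsilon R$ of $\conv(S)$. Nothing is assumed about $\Sigma_*$ or $\Gamma_*$.

If $\Gamma_*\ge202\varepsilon R$, each perturbed vertex is at distance at least $200\varepsilon R$ from the hull of the others. Corollary \ref{cor:det}(ii), run with $\Delta=2\varepsilon R$, then gives distance $301\varepsilon R$, still with no condition on $\Sigma_*$. Both statements concern the hull. They do not assert that the selected points are the perturbed vertices themselves.

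\medskip\noindent{\bf CASA for NMF:}
Let $M=WH+N$, where $H$ is non-negative, has columns summing to one, and contains the columns of the $K\times K$ identity matrix. Suppose each column of $N$ has $\ell_1$ norm at most $\varepsilon$. The columns of $M$ have $\Delta_K\le2\varepsilon$ in $\ell_1$. Theorem \ref{thm:main} and linear programming therefore give a matrix $W'$ of at most $K$ columns of $M$, and $H'\ge0$, such that every column of $M-W'H'$ has $\ell_1$ norm $O(\varepsilon\sqrt{K\log2K})$. This holds at every noise level and for every $W$, including rank-deficient ones.

\medskip\noindent{\bf CASA for kernels:}
A set $T\subseteq S$ is an $\eta$-kernel if its width in every direction is at least $1-\eta$ times that of $S$. Let $\eta(T)$ be the least such $\eta$. Optimal kernels can be computed in the plane \citep{ah}. In general, work in the affine hull of $S$ with the norm whose unit ball is $\conv(S)-\conv(S)$. This norm is computable by linear programming, and its dual is the width of $S$. The width lost in a direction is the sum of the losses at its two ends, so $\err(T)\le\eta(T)\le2\err(T)$. Hence we obtain a kernel of at most $K$ points whose error is within a factor $2\alpha$ of the best possible. In every fixed dimension this factor is $O(\log^*K)$.

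\section{Conclusion}

A convex hull can be approximated by $K$ of its points with a multiplicative guarantee and no robustness assumption. For general norms the best polynomial-time ratio lies between $\Omega(\sqrt{K/\log K})$ and $O(\sqrt{K\log K})$. Three questions remain open. Can the exponent $1/2$ be lowered for the Euclidean norm, where only the weaker bound of Theorem \ref{thm:np} is proved here? Is a constant ratio possible in each fixed dimension? Can the guarantee of Theorem \ref{thm:main} be obtained in time nearly linear in $n$?

\end{document}
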